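\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\title{Portfolio Selection in Insurance without Independence: Sharp Conditions for Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}\ }

\begin{document}
\maketitle

\begin{abstract}
\noindent
In Taflin's multiperiod underwriting model, the expected final result is maximized under constraints on its variance and on the annual ROE's. A unique optimum is known to exist when each underwriting year is independent of the past. We remove independence. For underwriting dates $0,\ldots,n$, it is replaced by two non-degeneracy conditions and a moment of order $q>4n$ for the inverse of a residual risk. The exponent $4n$ is sharp for every $n$. We give necessary and sufficient conditions for the problem to have, for all data admitting a profitable portfolio, a unique solution with moments of all orders. Finally, we prove that a non-randomized optimum still exists when constraints on ruin probabilities are added, on any filtered probability space.
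\end{abstract}

\section{Introduction}
\label{Intro}
Insurance markets are cyclic, prices react to past claims, and contracts written in different years are exposed to common factors during their run-off. The existence and uniqueness theorem of Taflin \cite[Corollary 2.6]{T1} excludes these effects by independence hypotheses. It is suggested in \cite{T1}, without proof, that the hypotheses can be weakened. Our aim is to determine how far. We also treat the ruin constraints for which the quadratic model of \cite{T1} is a substitute (see \cite{T2}).

A company writes $N$ types of contracts at the dates $0,\ldots,n$, where $n\geq1$ ($n$ is denoted $\bar T$ in \cite{T1}). Everything is settled at the date $t^*=n+T$, where $T\geq1$. The vector $\eta(k)\in\mathbb{R}^N$ of volumes written at date $k$ may depend on the information available at that date. Let $U(t,\eta)$ be the result accumulated by date $t$. The final utility is $U(\eta)=U(t^*,\eta)$ and the equity is $K(t,\eta)=K(0)+U(t,\eta)$. Given $K(0)\geq0$, $c(t)\geq0$ and $\sigma>0$, the constraints, labelled as in \cite{T1}, are:
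\begin{itemize}
\item $C_3$) $E(U(t+1,\eta)-U(t,\eta))\geq c(t)E(K(t,\eta))$ for $0\leq t<t^*$,
\item $C_4$) the variance of $U(\eta)$ is at most $\sigma^2$,
\item $C_6$) $\eta_i(k)\geq0$ for all $i$ and $k$.
\end{itemize}
With $\cC_0$ the set of square integrable adapted portfolios obeying them, one seeks $\hat\eta\in\cC_0$ such that
\begin{equation}
E(U(\hat\eta))=\sup_{\eta\in\cC_0}E(U(\eta)).
\label{Prob}
\end{equation}

Our main hypothesis concerns the \emph{residual risk} $\rho_k$. This is the smallest conditional root mean square to which later underwriting can reduce the result of one unit of business written at date $k$. We prove that (\ref{Prob}) has a solution if it is feasible, if no portfolio gives a sure profit, and if $1/\rho_k\in L^q$ for some $q>4n$. The solution is unique if the optimal value is positive and the contracts are not redundant (Theorem \ref{ThMain}). With $q=4n$ a solution may fail to exist (Theorem \ref{ThSharp}). If the solution is required to have all moments, for every pattern of intermediate results, then conditions of this kind are necessary as well as sufficient (Theorem \ref{ThIff}). They hold in the independent case of \cite{T1} and for Gaussian underwriting cycles (Corollary \ref{CorCov}). For such cycles the equivalence of norms on which \cite{T1} rests can fail. Theorem \ref{ThRuin} gives existence under additional non-convex constraints, such as bounds on non-solvency probabilities.

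Most later work on multiperiod mean-variance problems concerns traded assets, for which the gain of a position is known before the next decision. There, existence holds under a bounded mean-variance tradeoff \cite{Sch}, and much more generally once the class of strategies is enlarged \cite{MN,CK,CC}. Cone constraints are treated in \cite{CS,CGLL,CLL}. The residual risk is an analogue of the opportunity processes of \cite{CK,CS}, and the variable $Y$ of Theorem \ref{ThIff} is related to the signed supermartingale measures of \cite{CLL}. These results do not cover overlapping run-offs or the constraints ($C_3$). The convex theory of \cite{PP} allows general dependence, but yields solutions among all adapted processes, without integrability. For (\ref{Prob}), integrability is the main difficulty. The idea of deducing moments of an optimal strategy from moments of an inverse non-degeneracy coefficient appears in utility maximization \cite{RS}.

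For dynamic chance constraints, weak semicontinuity and existence are studied in \cite{GHP}, where the answers depend on whether decision rules lie in Lebesgue or Sobolev spaces. Optimal policies are also known to exist in Markov models if randomization is allowed (see e.g.\ \cite{SMZ}), or if the initial law and the transitions are non-atomic \cite{FP}. We need none of these restrictions. Our tool is a version, for adapted processes, of Fatou's lemma in several dimensions \cite{Schm,Bal}.

That lemma is stated in Appendix \ref{Limits}, and the multipliers are discussed in Appendix \ref{Mult}. Appendix \ref{Proofs} contains the proofs.

\section{The model and main results}
\label{Main}
Let $(\Omega,\cF,P)$ be a probability space with a filtration $(\cF_t)_{t\geq0}$, where $\cF_0$ is trivial. We write
\[
E_k=E(\,\cdot\,|\cF_k),\qquad [X]_k=(E_k|X|^2)^{1/2}\in[0,\infty],\qquad \cL=\bigcap_{p<\infty}L^p .
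\]
For $0\leq k\leq n$, the accumulated results at date $t$ of the unit contracts written at date $k$ form an $\cF_t$-measurable vector $u(k,t)$. As in \cite{T1}, its components are in $\cL$ and it vanishes for $t\leq k$. We call $u_k=u(k,t^*)$ the \emph{final utilities}, and the family $(u(k,t))_{k<t<t^*}$ the \emph{development}.

Let $\cP$ be the space of all adapted $\mathbb{R}^N$-valued processes $(\eta(k))_{0\leq k\leq n}$, and $\cP^p$ the subspace of those in $L^p$. Put $\cH=\cP^2$ and $\cE=\bigcap_{p<\infty}\cP^p$. Inequalities between vectors are componentwise, and a subscript $+$ indicates the cone $\eta\geq0$. The symbol $\one$ denotes the vector, or the process, with all components equal to $1$. For $\eta\in\cP$ let
\[
U(t,\eta)=\sum_{k}\eta(k)\cdot u(k,t),\qquad R_k(\eta)=\sum_{j\geq k}\eta(j)\cdot u_j ,
\]
so that $U(\eta)=R_0(\eta)$. Let $\fb(\eta)$ be the variance of $U(\eta)$, and let
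\[
\cD=\{\eta\in\cP_+ : U(\eta)\in L^2\}.
\]
A portfolio is \emph{profitable} if $E(U(\eta))>0$.

For $g\in\cE$ and $\eta\in\cP^p$ with $p>1$, or for $g,\eta\in\cH$, put $(g,\eta)=\sum_kE(g(k)\cdot\eta(k))$. Define $m,l_t\in\cE$ by
\[
m(k)=E_ku_k,\qquad l_t(k)=E_k\big(u(k,t+1)-(1+c(t))u(k,t)\big).
\]
Then $E(U(\eta))=(m,\eta)$, and ($C_3$) reads $(l_t,\eta)\geq c(t)K(0)$. Thus ($C_3$) is preserved when $\eta$ is multiplied by a number larger than $1$. By induction on $t$, it also implies $E(K(t,\eta))\geq K(0)$, and hence $E(U(\eta))\geq0$.

The residual risk at date $k$ is the finite $\cF_k$-measurable variable
\begin{equation}
\rho_k=\operatorname*{ess\,inf}\big\{[R_k(\eta)]_k : \eta\in\cP_+,\ |\eta(k)|=1\big\}.
\label{rho}
\end{equation}
We shall use the following hypotheses, which involve only the final utilities and the filtration:
\begin{itemize}
\item $A_1^q$) $\rho_k>0$ a.s.\ and $1/\rho_k\in L^q$, for $0\leq k\leq n$,
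\item $A_2$) no $\eta\in\cH_+$ satisfies $U(\eta)=1$ a.s.\ (no sure profit),
\item $A_3$) the map $\eta\mapsto U(\eta)$ is injective on $\cH$ (no redundancy).
\end{itemize}
Here $q$ is always finite. The first lemma serves to verify ($A_1^q$).

\begin{lemma}\label{LemDual}
Let $Y\in L^2$ and let $\gamma\geq0$ be $\cF_k$-measurable. If $E_k(Yu_k)\geq\gamma\one$ and $E_j(Yu_j)\geq0$ for $j>k$, then $\rho_k[Y]_k\geq\gamma$.
\end{lemma}

The next two lemmas replace the equivalence of norms in \cite[Lemma 2.2 and Theorem 2.3]{T1}.

\begin{lemma}\label{LemEst}
Let ($A_1^q$) hold with $q>4n$. There is a variable $Z\geq1$, belonging to $L^p$ for all $p<q/n$, such that for all $\eta\in\cP_+$ and all $k$,
\begin{equation}
\rho_k|\eta(k)|\leq[R_k(\eta)]_k,\qquad
\sum_{j\geq k}|\eta(j)|\leq Z\sum_{j\geq k}[R_k(\eta)]_j .
\label{Est}
\end{equation}
\end{lemma}

\begin{lemma}\label{LemComp}
Let ($A_1^q$) hold with $q>4n$.

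(i) A sequence $(\eta^j)$ in $\cD$ with $U(\eta^j)$ bounded in $L^2$ is bounded in $\cP^{4/3}$. Along a subsequence it converges weakly in $\cP^{4/3}$ to some $\eta\in\cD$, and $U(\eta^j)\to U(\eta)$ weakly in $L^2$.

(ii) If ($A_2$) also holds, there is a constant $C$ such that $E(U(\eta))\leq C\,\fb(\eta)^{1/2}$ for all $\eta\in\cD$.
\end{lemma}

These lemmas only produce a maximizer in $\cD$. Its square integrability is a consequence of its optimality.

\begin{theorem}\label{ThMain}
Let ($A_1^q$) hold for some $q>4n$, and let ($A_2$) hold. If $\cC_0$ is non-empty, then problem (\ref{Prob}) has a solution. If $\cC_0$ contains a profitable portfolio, then:

(i) every solution belongs to $\cP^p$ for all $p<q/(2n)$;

(ii) all solutions have the same final utility, so under ($A_3$) the solution is unique.
\end{theorem}
If $\cC_0$ contains no profitable portfolio, all its elements are trivially solutions. The exponent in the theorem cannot be lowered.

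\begin{theorem}\label{ThSharp}
For every $n\geq1$ there is a model with $N=1$ and $T=2$ which satisfies ($A_1^{4n}$), ($A_2$) and ($A_3$), in which $\cC_0$ contains a profitable portfolio, and in which (\ref{Prob}) has no solution.
\end{theorem}

The data of the model have moments of all orders. When the same is asked of the solution, we obtain a characterization.

\begin{theorem}\label{ThIff}
Fix the filtration and the final utilities. Suppose that $T\geq2$ and that $P(m_i(k)>0)>0$ for some $i$ and $k$. The following are equivalent.

(a) For every development and all $K(0)$, $c$, $\sigma$ such that $\cC_0$ contains a profitable portfolio, problem (\ref{Prob}) has exactly one solution, and this solution belongs to $\cE$.

(b) $U$ is injective on $\cE$, ($A_2$) holds, and ($A_1^q$) holds for every $q$.

(c) $U$ is injective on $\cE$, and there is $Y\in\cL$ such that
\begin{equation}
E(Y)\leq0,\qquad E_k(Yu_k)\geq\one\quad(0\leq k\leq n).
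\label{Ycond}
\end{equation}
The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) hold without the assumptions on $T$ and $m$.
\end{theorem}

Let $\cG_k$ be the $\sigma$-algebra generated by $\cF_k$ and $u_0,\ldots,u_{k-1}$. Let $\Gamma_k$ be the conditional covariance matrix of $u_k$ given $\cG_k$.

\begin{corollary}\label{CorCov}
(i) Suppose that each $\Gamma_k$ is a.s.\ invertible and that the entries of $\Gamma_k^{-1}$ are in $\cL$. Then ($A_3$) and statements (a), (b), (c) of Theorem \ref{ThIff} hold.

(ii) If $m_i(k)>0$ and $1/m_i(k)\in L^q$ for all $i$ and $k$, then ($A_1^q$) holds, whatever the dependence between the contracts.
\end{corollary}

Let us compare this with \cite{T1}. It is assumed there that $u_k$ has a non-singular covariance matrix, is independent of $\cF_k$, and is independent of $u_l$ for $l\neq k$. The proofs use these assumptions in the joint form
\begin{itemize}
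\item $H$) $u_k$ is independent of $\cG_k$ and has a non-singular covariance matrix,
\end{itemize}
and separate independence is not enough. Indeed, let $\varepsilon$ and $v$ be independent signs with means $0$ and $a\in(0,1)$. Take $n=N=1$, $\cF_1=\sigma(\varepsilon)$, $u_0=\varepsilon v$, $u_1=v$, a zero development and $c=0$. The separate assumptions hold. With $W=\eta(0)\varepsilon+\eta(1)$ we have $E(U)=aE(W)$ and $\fb=E(W^2)-a^2(EW)^2$. So, with $h=\sigma(1-a^2)^{-1/2}$, all the portfolios $(x,h-x\varepsilon)$, $0\leq x\leq h$, are optimal.

Under ($H$) the matrices $\Gamma_k$ are constant. Corollary \ref{CorCov} therefore contains the theorem of \cite{T1}, and adds that the solution has all moments. The $\Gamma_k$ are also constant if the final utilities and the variables generating the filtration are jointly Gaussian. It then suffices that they be non-singular.

For example, let $N=1$, $n\geq3$, $u_0=\varepsilon_0$ and $u_k=\phi u_{k-1}+\varepsilon_k$, where $\phi\neq0$ and the $\varepsilon_k$ are independent standard normal variables. Let $\cF_k=\sigma(u_j:j<k)$. Then $\Gamma_k=1$ and the corollary applies. Yet $\fb$ has no positive lower bound on the unit sphere of $\cH$. To see this, let $A=\{u_0>M\}$ and take
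\[
\eta(1)=\phi1_A,\qquad\eta(2)=-1_A,\qquad\eta(3)=1_A\,\varepsilon_2\,m(3)/(1+m(3)^2),
\]
with the other volumes zero. Then $(\eta,\eta)\geq P(A)$, whereas
$E(U(\eta)^2)=E\big(1_A\varepsilon_2^2/(1+\phi^2u_2^2)\big)=o(P(A))$ as $M\to\infty$.

We turn to ruin constraints. Let $\mathbb{X}=([0,\infty)^N)^{n+1}$. For a jointly measurable function $f$ on $\Omega\times\mathbb{X}$, write $f(\eta)$ for $\omega\mapsto f(\omega,\eta(\omega))$. We add finitely many constraints
\begin{itemize}
\item $C_7$) $E(f_\alpha(\eta))\leq\epsilon_\alpha$, where $\epsilon_\alpha<\infty$ and $f_\alpha:\Omega\times\mathbb{X}\to[0,\infty]$ is jointly measurable and lower semicontinuous on $\mathbb{X}$.
\end{itemize}
Indicators of measurable sets with open sections are allowed. Hence ($C_7$) includes the non-solvency constraints
\[
P\Big(\min_{s\leq t}\big(K(s,\eta)-M_s(\eta)\big)<0\Big)\leq\epsilon_t,\qquad t\leq t^*,
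\]
for measurable solvency margins $M_s$ continuous in the volumes. With $\epsilon_\alpha=0$, it also includes market share limits and integer volumes. The feasible set is in general neither convex nor weakly closed.

\begin{theorem}\label{ThRuin}
(i) Let ($A_1^q$) hold for some $q>4n$, and let ($A_2$) hold. If the set of $\eta\in\cD$ satisfying ($C_3$), ($C_4$) and ($C_7$) is non-empty, then $E(U(\eta))$ attains its maximum on it. Under ($H$) one has $\cD=\cH_+$.

(ii) Let $p>1$. If the set of $\eta\in\cP^p_+$ satisfying ($C_3$) and ($C_7$), with or without ($C_4$), is non-empty and bounded in $\cP^p$, then $E(U(\eta))$ attains its maximum on it. None of ($A_1^q$), ($A_2$), ($A_3$) is needed here.
\end{theorem}
This theorem asserts existence only. We do not claim uniqueness, nor that the maximizer in (i) is square integrable when ($H$) fails.

\appendix
\section{Appendix: Limits of adapted portfolios}
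\label{Limits}
A maximizing sequence in Theorem \ref{ThRuin} may oscillate, and then its natural limit is a randomized portfolio. The next result removes the randomization, as far as finitely many expectations are concerned. No oscillation can persist on the atoms of $\cF_k$, and off these atoms $\cF_k$ is rich enough to imitate the randomization.

\begin{proposition}\label{PropFatou}
Let $(\eta^j)$ be a sequence in $\cP_+$, bounded in $L^1$. Let $f_1,\ldots,f_d$ be jointly measurable functions on $\Omega\times\mathbb{X}$ such that $E(f_a(\eta^j))\to v_a\in\mathbb{R}$. Suppose that each $f_a$ is of one of the following types:
\begin{itemize}
\item I) $f_a\geq0$, and $f_a$ is lower semicontinuous on $\mathbb{X}$;
\item II) $f_a$ is real valued and continuous on $\mathbb{X}$, and $(f_a(\eta^j))_j$ is uniformly integrable.
\end{itemize}
Then there is $\eta\in\cP_+$ such that each $f_a(\eta)$ is integrable and $E(f_a(\eta))\leq v_a$, with equality for type II.
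\end{proposition}

\section{The Lagrange multipliers}
\label{Mult}
As in \cite{T1}, let $(B\eta)(k)=E_k\big((U(\eta)-E(U(\eta)))u_k\big)$. The operator $B$ need not be bounded on $\cH$. However, it maps $\cE$ into $\cE$, and $\cP^p$ into $\cH$ for $p>2$.

\begin{proposition}\label{PropMult}
Under the hypotheses of Theorem \ref{ThMain}, let $\hat\eta$ be a profitable solution. Suppose that some $\eta'\in\cD$ satisfies all the inequalities ($C_3$) strictly. (If $c(t)K(0)>0$ for all $t$, one can take $\eta'=2\hat\eta$.) Then there are $\mu\geq0$, $\lambda_t\geq0$ and $\nu\in\cH_+$ such that
\begin{equation}
B\hat\eta=\mu m+\sum_t\lambda_tl_t+\nu,
\label{EL}
\end{equation}
with $\lambda_t\big((l_t,\hat\eta)-c(t)K(0)\big)=0$ and $\nu_i(k)\hat\eta_i(k)=0$ for all $t$, $i$, $k$.
\end{proposition}

No strict feasibility is assumed in \cite[Theorem 2.7]{T1}, but some qualification is needed, even under ($H$). Take $n=N=1$, $T=2$ and $c=0$. Let $u_0,u_1,\omega$ be independent, with $u_0,u_1$ non-constant of mean $1$ and $\omega$ uniform on $(0,1)$. Let $\cF_1=\cF_2=\sigma(\omega)$ and $u(1,2)=-\omega$, the rest of the development being zero. Then $l_0=0$, $l_1=(0,-\omega)$ and $l_2=(1,1+\omega)$, so $\hat\eta(1)=0$ and $\hat\eta(0)>0$. At date $0$, equation (\ref{EL}) gives $\mu+\lambda_2>0$. At date $1$ it gives $0\geq\mu+\lambda_2-\lambda_1\omega$, which fails for small $\omega$.

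\section{Proofs}
\label{Proofs}
We use the Kuhn--Tucker theorem in the following form \cite[\S8.3]{Lue}. Suppose that a point minimizes a real convex function on a convex subset of a vector space, under finitely many real convex inequality constraints. Suppose also that some point of the subset satisfies all the constraints strictly. Then there are non-negative multipliers, satisfying complementary slackness, for which the minimizer also minimizes the Lagrangian over the whole subset.

\subsection{Proofs of results in \S\ref{Main}}

\pf{Lemma \ref{LemDual}}
Let $\eta\in\cP_+$ with $|\eta(k)|=1$, and put $R=R_k(\eta)$. Let $A\in\cF_k$ be a set on which $[R]_k$ is bounded. Define $\zeta(j)=1_A\eta(j)$ for $j\geq k$ and $\zeta(j)=0$ for $j<k$. Then $U(\zeta)=1_AR\in L^2$.

We approximate $\zeta$ by bounded portfolios. Fix $\delta>0$ and put $M_k=1$. For $j=k+1,\ldots,n$ in turn, let
\[
\Phi_j=|U(\zeta)|+\sum_{k\leq i<j}M_i|u_i|\in L^2,
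\]
and choose $M_j$ so large that $E(\Phi_j^2\,1_{\{|\zeta(j)|>M_j\}})\leq\delta$. Let $\tau$ be the first $j>k$ with $|\zeta(j)|>M_j$, and $\tau=\infty$ if there is none. The portfolio $\zeta'(j)=\zeta(j)1_{\{j<\tau\}}$ is adapted, bounded and non-negative, and $\zeta'(k)=\zeta(k)$. On $\{\tau=j\}$ we have $|U(\zeta)-U(\zeta')|\leq\Phi_j$. Hence $\|U(\zeta)-U(\zeta')\|_2^2\leq n\delta$.

Since $\one\cdot\eta(k)\geq1$,
\[
E(YU(\zeta'))=\sum_{j\geq k}E\big(\zeta'(j)\cdot E_j(Yu_j)\big)\geq E(1_A\gamma).
\]
Letting $\delta\to0$ and using the conditional Schwarz inequality, we get $E(1_A[Y]_k[R]_k)\geq E(1_A\gamma)$. As $A$ is arbitrary, $[Y]_k[R]_k\geq\gamma$ on $\{[R]_k<\infty\}$. On $\{\gamma>0\}$ the hypothesis forces $[Y]_k>0$, so $[R]_k\geq\gamma/[Y]_k$ a.s.\ on that set. Taking the essential infimum over $\eta$ proves the lemma.

\medskip
When $q>4n$ is fixed, we write $\cL_d=\bigcap_{p<q/d}L^p$ for $1\leq d\leq2n$. These spaces increase with $d$ and are contained in $L^2$. H\"older's inequality gives $\cL\cdot\cL_d\subset\cL_d$ and $\cL_d\cdot\cL_{d'}\subset\cL_{d+d'}$ for $d+d'\leq2n$. Since $q/d>2$, Jensen's inequality shows that $X\in\cL_d$ implies $[X]_k\in\cL_d$.

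\pf{Lemma \ref{LemEst}}
On the set $\{\eta(k)\neq0\}\in\cF_k$, divide $\eta(k),\ldots,\eta(n)$ by $|\eta(k)|$. On its complement, replace $\eta(k)$ by a fixed non-negative unit vector. The new portfolio is admissible in (\ref{rho}), which gives the first inequality.

Let $j\geq k$, $s_j=\sum_{k\leq i\leq j}|\eta(i)|$ and $s_{k-1}=0$. We have $R_j(\eta)=R_k(\eta)-\sum_{k\leq i<j}\eta(i)\cdot u_i$. The first inequality at date $j$ and the conditional Minkowski inequality give
\[
|\eta(j)|\leq W_j\big([R_k(\eta)]_j+s_{j-1}\big),\qquad W_j=\rho_j^{-1}\Big(1+\sum_{i<j}[u_i]_j\Big).
\]
Thus $s_j\leq(1+W_j)(s_{j-1}+[R_k(\eta)]_j)$. Iteration gives the second inequality with $Z=\prod_{j=0}^n(1+W_j)$. The variable $W_0$ is constant because $\cF_0$ is trivial, and $W_1,\ldots,W_n\in\cL_1$. Hence $Z\in\cL_n$.

\pf{Lemma \ref{LemComp}}
We have $Z\in L^4$. By (\ref{Est}) with $k=0$ and H\"older's inequality,
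\[
\Big\|\sum_j|\eta(j)|\Big\|_{4/3}\leq(n+1)\|Z\|_4\|U(\eta)\|_2,\qquad\eta\in\cD.
\]
So a subsequence of $(\eta^j)$ converges weakly to some $\eta\in\cP^{4/3}_+$. The linear map $U:\cP^{4/3}\to L^1$ is continuous, so $U(\eta^j)\to U(\eta)$ weakly in $L^1$. The bound in $L^2$ then gives $U(\eta)\in L^2$ and weak convergence in $L^2$. This proves (i).

If (ii) fails, there are $\eta^j\in\cD$ with $E(U(\eta^j))=1$ and $\fb(\eta^j)\to0$. Then $U(\eta^j)\to1$ in $L^2$, and (i) gives $\eta\in\cD$ with $U(\eta)=1$. By (\ref{Est}), $\sum_j|\eta(j)|\leq(n+1)Z$. So $\eta\in\cH_+$, contrary to ($A_2$).

\pf{Theorem \ref{ThMain}}
\emph{Step 1: a maximizer in $\cD$.} Let $\cC$ be the set of $\eta\in\cD$ satisfying ($C_3$) and ($C_4$). These constraints make sense because $\cD\subset\cP^{4/3}$. The set $\cC$ is convex, and $\cC_0=\cC\cap\cH$. On $\cC$ we have $0\leq E(U(\eta))\leq C\sigma$, so $U(\cC)$ is bounded in $L^2$. The forms $(m,\cdot)$ and $(l_t,\cdot)$ are continuous on $\cP^{4/3}$, and the variance is weakly lower semicontinuous on $L^2$. By Lemma \ref{LemComp}, $E(U(\eta))$ attains its maximum $e\geq0$ on $\cC$.

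If $e=0$, every element of $\cC_0$ is a solution and none is profitable. Assume from now on that $e>0$. Every maximizer then has variance exactly $\sigma^2$, since otherwise it could be multiplied by a number larger than $1$. If $\eta$ and $\eta'$ are maximizers, so is their midpoint, and the parallelogram identity gives $\fb(\eta-\eta')=0$. The means being equal, $U(\eta)=U(\eta')$.

It remains to show that the components of any maximizer $\hat\eta$ lie in $\cL_{2n}$. Since $\cL_{2n}\subset L^2$, the solutions of (\ref{Prob}) will then be exactly the maximizers on $\cC$, and all the assertions will follow.

\emph{Step 2: a first order condition.} Multipliers as in (\ref{EL}) need not exist, so we only use variations proportional to $\hat\eta$. Let $0\leq k\leq n$, and let $A\in\cF_k$ be a set on which $\hat\eta(0),\ldots,\hat\eta(k-1)$ are bounded. Put $\zeta^{k,A}(j)=1_A\hat\eta(j)$ for $j\geq k$, and $\zeta^{k,A}(j)=0$ for $j<k$. Then
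\[
U(\zeta^{k,A})=1_A\Big(U(\hat\eta)-\sum_{j<k}\hat\eta(j)\cdot u_j\Big)\in L^2 .
\]
Let $\mathcal{V}$ be the linear span of all these portfolios. For $\zeta\in\mathcal{V}$, each $|\zeta_i(j)|$ is at most a constant times $\hat\eta_i(j)$. So $\hat\eta+s\zeta\in\cD$ for all small real $s$.

Suppose that $\zeta\in\mathcal{V}$, that $(m,\zeta)=0$ and that $(l_t,\zeta)=0$ for all $t$. Then $\hat\eta+s\zeta$ satisfies ($C_3$) and has mean $e$. By Step 1 its variance is at least $\sigma^2=\fb(\hat\eta)$ for small $s$. Differentiating at $s=0$, and using $E(U(\zeta))=0$, gives $E(U(\hat\eta)U(\zeta))=0$.

A linear form which vanishes on the common kernel of finitely many linear forms is a linear combination of them. Hence there is a linear combination $g\in\cE$ of $m$ and the $l_t$ such that
\begin{equation}
E(U(\hat\eta)U(\zeta))=(g,\zeta),\qquad\zeta\in\mathcal{V}.
\label{FOC}
\end{equation}

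\emph{Step 3: moments.} We show by induction that $|\hat\eta(k)|\in\cL_{n+k}$. This is clear for $k=0$, since $\hat\eta(0)$ is constant. Let $1\leq k\leq n$, and assume it at the earlier dates. Then
\[
S=\sum_{j<k}\hat\eta(j)\cdot u_j\in\cL_{n+k-1},\qquad R=R_k(\hat\eta)=U(\hat\eta)-S\in L^2 .
\]
Apply (\ref{FOC}) to $\zeta^{k,A}$. Every set of $\cF_k$ is an increasing union of admissible sets $A$, so
\[
E_k(U(\hat\eta)R)=E_k\Big(\sum_{j\geq k}g(j)\cdot\hat\eta(j)\Big).
\]
Let $G=\sum_j|g(j)|\in\cL$. For $j\geq k$ we have $E_k([R]_j^2)=[R]_k^2$. By (\ref{Est}) and the conditional Schwarz inequality, the right hand side above is therefore at most $(n+1)[GZ]_k[R]_k$. Thus
\[
[R]_k^2=E_k(U(\hat\eta)R)-E_k(SR)\leq\big((n+1)[GZ]_k+[S]_k\big)[R]_k .
\]
As $[R]_k$ is a.s.\ finite, (\ref{Est}) gives
\[
|\hat\eta(k)|\leq\rho_k^{-1}\big((n+1)[GZ]_k+[S]_k\big).
\]
Here $\rho_k^{-1}\in\cL_1$, $[GZ]_k\in\cL_n\subset\cL_{n+k-1}$ and $[S]_k\in\cL_{n+k-1}$. So $|\hat\eta(k)|\in\cL_{n+k}$, which completes the proof.

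\medskip
The next two proofs use special developments. Let $T\geq2$, $g\in\cE$ and $x\geq0$. Put $u(k,t)=0$ for $t\leq n$ and $u(k,t)=g(k)$ for $n<t<t^*$. Let $K(0)=x$, $c(n)=1$, and $c(t)=0$ for $t\neq n$. Then ($C_3$) reduces to
\begin{equation}
x\leq(g,\eta)\leq(m,\eta).
\label{Special}
\end{equation}
We denote the resulting problem (\ref{Prob}) by $\Pi(g,x,\sigma)$.

\pf{Theorem \ref{ThSharp}}
Let $\omega,\varepsilon_0,\ldots,\varepsilon_n$ be independent, with $\omega$ uniform on $(0,1)$ and the $\varepsilon_k$ symmetric signs. Let $\cF_t=\sigma(\omega)$ for $1\leq t\leq n+1$, and $\cF_{n+2}=\cF$. Put
\[
\ell=1+|\log\omega|,\qquad 1/r=1+\omega^{-1/(4n)}/\ell,\qquad G=\ell^{2n}.
\]
Then $0<r<1$, $1/r\in L^{4n}$ and $G\in\cL$. However $Gr^{-2n}\geq\omega^{-1/2}$, so $Gr^{-2n}\notin L^2$. Define
\[
u_0=1+\varepsilon_0,\qquad u_k=r\varepsilon_k-\varepsilon_{k+1}\quad(1\leq k<n),\qquad u_n=r\varepsilon_n .
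\]
For $\eta\in\cP$ let $w_1=r\eta(1)$, and $w_k=r\eta(k)-\eta(k-1)$ for $2\leq k\leq n$. Then
\[
U(\eta)=\eta(0)(1+\varepsilon_0)+\sum_{k=1}^nw_k\varepsilon_k,\qquad
\eta(j)=\sum_{k=1}^jr^{-(j-k+1)}w_k\quad(j\geq1).
\]
For $\eta\in\cH$ it follows that $E(U(\eta))=\eta(0)$ and $\fb(\eta)=\eta(0)^2+\|w\|^2$, where $\|\cdot\|$ is the norm of $L^2(\Omega,\mathbb{R}^n)$. Thus $\fb(\eta)=0$ forces $\eta=0$, which gives ($A_2$) and ($A_3$). For $k\geq1$ the coefficient of $\varepsilon_k$ in $R_k(\eta)$ is $r\eta(k)$, so $\rho_k\geq r$. Similarly $\rho_0\geq1$. Hence ($A_1^{4n}$) holds.

Let $g(n)=G$, and $g(k)=0$ for $k<n$. Let $h_k=Gr^{-(n-k+1)}$ for $1\leq k\leq n$. Since $r^{-n}\in L^4$, the vector $h$ is square integrable, and $(g,\eta)=E(h\cdot w)$. Take $\sigma^2=4+\|h\|^{-2}$. Problem $\Pi(g,1,\sigma)$ is to maximize $\eta(0)$ over $\eta\in\cH_+$ subject to
\[
1\leq E(h\cdot w)\leq\eta(0),\qquad\eta(0)^2+\|w\|^2\leq4+\|h\|^{-2}.
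\]
By the Schwarz inequality $\eta(0)\leq2$, and equality requires $w=h/\|h\|^2$. This would give $\eta(n)\geq Gr^{-2n}/\|h\|^2$, so that $\eta\notin\cH$.

On the other hand, let $h^\delta=h1_{\{\omega>\delta\}}$, $w=h^\delta/\|h^\delta\|^2$ and $\eta(0)=(\sigma^2-\|w\|^2)^{1/2}$. For small $\delta>0$ this defines a bounded, feasible and profitable portfolio, and $\eta(0)\to2$ as $\delta\to0$. The supremum is therefore $2$, and it is not attained.

\pf{Theorem \ref{ThIff}}
(c)$\Rightarrow$(b). Lemma \ref{LemDual} gives $\rho_k>0$ and $1/\rho_k\leq[Y]_k\in\cL$. If $\eta\in\cH_+$ and $U(\eta)=1$, then $0\geq E(YU(\eta))\geq(\one,\eta)$. So $\eta=0$, which is absurd.

(b)$\Rightarrow$(a). Apply Theorem \ref{ThMain} for every $q>4n$. Solutions exist, belong to $\cE$ and have the same final utility. They coincide because $U$ is injective on $\cE$.

(a)$\Rightarrow$(c). Problem $\Pi(0,0,1)$ has a profitable feasible portfolio, namely a small volume of contract $i$ written at date $k$ on $\{m_i(k)>0\}$. Let $\eta^\circ\in\cE_+$ be its unique solution, and put $\kappa=(m,\eta^\circ)>0$. By scaling,
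\begin{equation}
\fb(\eta^\circ)=1,\qquad(m,\eta)\leq\kappa\,\fb(\eta)^{1/2}\quad(\eta\in\cE_+).
\label{kappa}
\end{equation}

\emph{Injectivity.} Let $\zeta\in\cE$ with $U(\zeta)=0$, and let $\bar\zeta$ have the components $|\zeta_i(k)|$. Choose $s>0$ so small that $\eta^*=\eta^\circ+s\bar\zeta$ is profitable. By (\ref{kappa}), $\sigma^2=\fb(\eta^*)$ is positive. Put $\mu=\sigma^2/(m,\eta^*)$ and $g=B\eta^*-\mu m\in\cE$, with $B$ as in Appendix \ref{Mult}. For $\eta\in\cH$ with $U(\eta)\in L^2$,
\[
(g,\eta)=\Cov(U(\eta^*),U(\eta))-\mu E(U(\eta)).
\]
In particular $(g,\eta^*)=0$, so $\eta^*$ is feasible for $\Pi(g,0,\sigma)$. Every feasible $\eta$ satisfies
\[
\mu E(U(\eta))\leq\Cov(U(\eta^*),U(\eta))\leq\sigma^2=\mu E(U(\eta^*)),
\]
so $\eta^*$ is a solution. The portfolio $\eta^*+s\zeta$ is non-negative and has the same final utility, so it is a solution too. By (a), $\zeta=0$.

\emph{Construction of $Y$.} It suffices to find $Y\in\cL$ with $E(Y)\leq0$ and
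\begin{equation}
(\one,\zeta)\leq E(YU(\zeta)),\qquad\zeta\in\cE_+,
\label{Yweak}
\end{equation}
since (\ref{Ycond}) then follows by testing with indicators. Let $\mathcal{K}=\{\eta\in\cE_+:\fb(\eta)\leq1\}$ and $x^\circ=(\one,\eta^\circ)$. On $\mathcal{K}$, the form $(m,\cdot)$ attains its maximum $\kappa$ only at $\eta^\circ$.

Suppose first that $(\one,\eta)\leq x^\circ$ on $\mathcal{K}$. Then $(\one,\eta)\leq x^\circ\fb(\eta)^{1/2}$ on $\cE_+$, with equality at $\eta^\circ$. The right derivative at $\eta^\circ$ in the direction $\zeta$ gives (\ref{Yweak}) with $Y=x^\circ(U(\eta^\circ)-\kappa)$, which has mean zero.

Otherwise some $\eta'\in\mathcal{K}$ has $(\one,\eta')>x^\circ$. Take a point close to $\eta^\circ$ on the open segment from $\eta^\circ$ to $\eta'$, and multiply it by a number slightly smaller than $1$. This gives $\eta''\in\cE_+$ with
\[
\fb(\eta'')<1,\qquad(\one,\eta'')>x^\circ,\qquad(m,\eta'')>\kappa/2 .
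\]
Choose $x$ with $x^\circ<x<(\one,\eta'')$, and $\theta>0$ with $\theta(\one,\eta'')<\kappa/2$. By (\ref{Special}), $\eta''$ is feasible for $\Pi(\theta\one,\theta x,1)$. By (a), this problem has a solution $\hat\eta\in\mathcal{K}$. Since $(\one,\hat\eta)\geq x$, we have $\hat\eta\neq\eta^\circ$, and so $\kappa/2<(m,\hat\eta)<\kappa$.

We claim that $\hat\eta$ maximizes $(m,\cdot)$ on $\{\eta\in\mathcal{K}:(\one,\eta)\geq x\}$. If $\eta$ were a better point of this set, we could move it towards $\eta^\circ$ until $(\one,\eta)=x$, without decreasing $(m,\eta)$. Then $\theta(\one,\eta)<\kappa/2<(m,\eta)$. So $\eta$ would be feasible for $\Pi(\theta\one,\theta x,1)$, contrary to the optimality of $\hat\eta$.

The point $\eta''$ satisfies $\fb\leq1$ and $(\one,\cdot)\geq x$ strictly. By the Kuhn--Tucker theorem there are $\beta,\lambda\geq0$, with $\beta\fb(\hat\eta)=\beta$, such that $\hat\eta$ maximizes
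\[
(m,\eta)+\lambda(\one,\eta)-\tfrac12\beta\,\fb(\eta)
\]
over $\cE_+$. If $\lambda=0$, comparison with $\eta^\circ$ gives $(m,\hat\eta)\geq\kappa$, which is false. So $\lambda>0$. The right derivative at $\hat\eta$ in the direction $\zeta$ gives (\ref{Yweak}) with
\[
Y=\lambda^{-1}\big(\beta\,(U(\hat\eta)-E(U(\hat\eta)))-1\big).
\]
This variable belongs to $\cL$ and has mean $-1/\lambda$.

\pf{Corollary \ref{CorCov}}
(i) Let $\bar u_k=E(u_k|\cG_k)$ and $d_k=u_k-\bar u_k$. Starting from $Y_{-1}=0$, define
\begin{equation}
a_k=\Gamma_k^{-1}(\one-Y_{k-1}\bar u_k),\qquad Y_k=Y_{k-1}+a_k\cdot d_k .
\label{Yrec}
\end{equation}
By induction, $Y_{k-1}$ and $a_k$ are $\cG_k$-measurable and have all moments. So $Y=Y_n$ is in $\cL$ and has mean zero. For $j>k$, the vector $u_k$ is $\cG_j$-measurable and $E(d_j|\cG_j)=0$. Therefore
\[
E(Yu_k|\cG_k)=E(Y_ku_k|\cG_k)=Y_{k-1}\bar u_k+\Gamma_ka_k=\one ,
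\]
which gives (\ref{Ycond}).

Suppose that $\eta\in\cH$ is non-zero and $U(\eta)=0$. Let $k$ be the last date at which $\eta(k)$ is not a.s.\ zero. Then $0=E(U(\eta)d_k|\cG_k)=\Gamma_k\eta(k)$, a contradiction. So ($A_3$) and (c) hold, and (b) and (a) follow.

(ii) Apply Lemma \ref{LemDual} with $Y=1$ and $\gamma=\min_im_i(k)$.

\pf{Theorem \ref{ThRuin}}
Let $(\eta^j)$ be a maximizing sequence. In case (i), Lemma \ref{LemComp} shows that $U(\eta^j)$ is bounded in $L^2$ and that $\eta^j$ is bounded in $\cP^p$ with $p=4/3$. In case (ii), boundedness in $\cP^p$ is assumed. The means $E(U(\eta^j))$ are then bounded, so $U(\eta^j)$ is bounded in $L^2$ if ($C_4$) is imposed. In both cases each sequence $U(t,\eta^j)$ is bounded in $L^{p'}$ for $1<p'<p$, hence uniformly integrable.

Take as functions of type II the $U(t,x)$ for $t\leq t^*$. Take as functions of type I the $f_\alpha$, the function $|x|^p$ and, if ($C_4$) is imposed, $U(x)^2$. Along a subsequence all their expectations converge. Proposition \ref{PropFatou} gives $\eta\in\cP^p_+$ which satisfies ($C_7$) and has $E(U(t,\eta))=\lim_jE(U(t,\eta^j))$ for all $t$. So $\eta$ satisfies ($C_3$), and its mean is the supremum. If ($C_4$) is imposed, then
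\[
E(U(\eta)^2)\leq\lim_jE(U(\eta^j)^2)\leq\sigma^2+(E(U(\eta)))^2 .
\]
Hence $\eta$ is feasible and optimal.

Now assume ($H$). If $\eta(j)\in L^2$ then $\eta(j)\cdot u_j\in L^2$ by independence, so $\cH_+\subset\cD$. Start the recursion (\ref{Yrec}) at date $k$, with $Y_{k-1}=0$. It gives $Y$ with $E_j(Yu_j)=\one$ for $j\geq k$. This $Y$ is a function of $u_k,\ldots,u_n$, so it is independent of $\cF_k$. By Lemma \ref{LemDual}, $\rho_k$ is bounded below by a positive constant. If $\eta\in\cD$ and $\eta(j)\in L^2$ for $j<k$, then $R_k(\eta)\in L^2$, and (\ref{Est}) gives $\eta(k)\in L^2$. By induction, $\cD\subset\cH_+$.

\subsection{Proofs of results in Appendices \ref{Limits} and \ref{Mult}}

\pf{Proposition \ref{PropFatou}}
We use two classical theorems.
\begin{itemize}
\item \emph{Compactness of Young measures} \cite{Bal,Val}. An $L^1$-bounded sequence $(\eta^j)$ of $\mathbb{X}$-valued variables has a subsequence, and a probability kernel $\delta$ from $(\Omega,\cF)$ to $\mathbb{X}$, with the following property. If $Q(d\omega,dx)=P(d\omega)\delta_\omega(dx)$, then $\int f\,dQ\leq\liminf_jE(f(\eta^j))$ for every $f$ of type I. Every $f$ of type II is $Q$-integrable, and $\int f\,dQ=\lim_jE(f(\eta^j))$.
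\item \emph{Lyapunov's theorem}, in the form of \cite{DWW}. Given finitely many finite atomless signed measures on a measurable space $D$, and finitely many weights $\alpha_i\geq0$ of sum $1$, there is a measurable partition $(A_i)$ of $D$ such that $\mu(A_i)=\alpha_i\mu(D)$ for each of the measures $\mu$ and each $i$.
\end{itemize}

\emph{Step 1: the atoms.} Let $\Omega_k\in\cF_k$ be the union of a maximal, necessarily countable, family of disjoint atoms of $(\Omega,\cF_k,P)$. Its complement can be split into finitely many sets of $\cF_k$ of arbitrarily small probability. Hence every atom of $\cF_{k+1}$ lies a.s.\ in $\Omega_k$. Replacing $\Omega_k$ by $\Omega_0\cap\dots\cap\Omega_k$, we may assume that $\Omega=\Omega_0\supset\dots\supset\Omega_n$.

On each atom of $\cF_k$, the variable $\eta^j(k)$ is a.s.\ constant, and these constants are bounded in $j$. After a diagonal extraction, $\eta^j(k)$ converges a.s.\ on $\Omega_k$ to an $\cF_k$-measurable variable $\xi(k)\geq0$, for every $k$.

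Extract further to obtain $\delta$ and $Q$. Put $f=(f_1,\ldots,f_d)$ and $w=\int f\,dQ\in\mathbb{R}^d$. Then $w_a\leq v_a$, with equality for type II. It suffices to find $\eta\in\cP_+$ with $f(\eta)$ integrable and $E(f(\eta))=w$. Testing with the function $1_{\Omega_k}\min(1,|x(k)-\xi(k)|)$ shows that
\begin{equation}
x(k)=\xi(k)(\omega)\quad\text{for $Q$-a.e.\ }(\omega,x)\in\Omega_k\times\mathbb{X}.
\label{Atoms}
\end{equation}

\emph{Step 2: $Q$ is a mixture of adapted portfolios.} This is the passage from behaviour strategies to mixed strategies (cf.\ \cite{Aum}). Write $x^k=(x(0),\ldots,x(k))$, and let $\delta^k_\omega$ be the law of $x^k$ under $\delta_\omega$. For bounded continuous $\varphi$, the variable $\int\varphi\,d\delta^k$ is the weak limit in $L^2$ of $\varphi(\eta^j(0),\ldots,\eta^j(k))$. So it is a.s.\ equal to an $\cF_k$-measurable variable. By the monotone class theorem, the same holds for $\int\psi(\omega,x^k)\,\delta^k_\omega(dx^k)$, for every bounded $\cF_k\otimes\mathrm{Borel}$ measurable $\psi$.

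Let $\pi_k(\omega,x^{k-1};\cdot)$ be a regular conditional law of $x(k)$ under $Q$, given $\cF_k$ and $x^{k-1}$. Integrate a bounded Borel function of $x^k$ against $\delta_\omega^k$ and against $\delta_\omega^{k-1}\otimes\pi_k$ (for $k=0$, against $\pi_0$). The two results are a.s.\ $\cF_k$-measurable and have the same integral over every set of $\cF_k$. So they agree a.s. Using a countable determining class, we obtain $\delta_\omega=\pi_0\otimes\dots\otimes\pi_n$ a.s.

A probability kernel into a Borel space is the image of Lebesgue measure on $[0,1]$ under a jointly measurable map \cite[Lemma 3.22]{Kal}. Let $\Psi_k(\omega,x^{k-1},\cdot)$ be such a map for $\pi_k$; it is $\cF_k\otimes\mathrm{Borel}$ measurable. For $r\in[0,1]^{n+1}$ define recursively
\[
\zeta^r(k)=\Psi_k\big(\omega,\zeta^r(0),\ldots,\zeta^r(k-1),r_k\big).
\]
Each $\zeta^r$ is in $\cP_+$, and $(\omega,\zeta^r(\omega))$ has law $Q$ under $P\otimes dr$.

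By Fubini's theorem and (\ref{Atoms}), there is a set $J$ of full Lebesgue measure such that, for $r\in J$, the vector $f(\zeta^r)$ is integrable and $\zeta^r(k)=\xi(k)$ a.s.\ on $\Omega_k$ for all $k$. Moreover $w=\int_JE(f(\zeta^r))\,dr$. The mean of an integrable $\mathbb{R}^d$-valued function lies in the convex hull of its values. So there are finitely many portfolios $\zeta_i=\zeta^{r^{(i)}}$ with $r^{(i)}\in J$, and weights $\alpha_i\geq0$ of sum $1$, such that
\[
w=\sum_i\alpha_iE(f(\zeta_i)).
\]

\emph{Step 3: removing the mixture.} For $1\leq k\leq n$, let $D_k=\Omega_{k-1}\setminus\Omega_k\in\cF_k$. On the $\cF_k$-measurable subsets of $D_k$, the measure $P$ is atomless. So are the finitely many signed measures $A\mapsto E(1_Af_a(\zeta_i))$. Lyapunov's theorem gives a partition of $D_k$ into sets $A_{k,i}\in\cF_k$ with
\[
E(1_{A_{k,i}}f(\zeta_i))=\alpha_iE(1_{D_k}f(\zeta_i)).
\]
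Define $\eta(j)=\xi(j)$ on $\Omega_j$, and $\eta(j)=\zeta_i(j)$ on $A_{k,i}$ for $k\leq j$. These sets form an $\cF_j$-measurable partition of $\Omega$, so $\eta\in\cP_+$.

If $j<k$, then $A_{k,i}\subset\Omega_j$, where $\zeta_i(j)=\xi(j)$ a.s. Hence $\eta=\zeta_i$ a.s.\ on $A_{k,i}$, at all dates. On $\Omega_n$ we have $\eta=\zeta_i$ a.s.\ for every $i$. Therefore $f(\eta)$ is integrable, and
\[
E(f(\eta))=\sum_i\alpha_i\Big(E(1_{\Omega_n}f(\zeta_i))+\sum_{k=1}^nE(1_{D_k}f(\zeta_i))\Big)=w .
\]

\pf{Proposition \ref{PropMult}}
Let $e=(m,\hat\eta)>0$. By the proof of Theorem \ref{ThMain}, $\hat\eta$ is a maximizer on $\cC$, and all such maximizers have variance $\sigma^2$. So $\hat\eta$ minimizes $\fb/2$ over the $\eta\in\cD$ which satisfy ($C_3$) and $(m,\eta)\geq e$. For large $s$, the portfolio $\eta'+s\hat\eta$ satisfies all these inequalities strictly.

The Kuhn--Tucker theorem gives $\mu,\lambda_t\geq0$, with complementary slackness, such that $\hat\eta$ minimizes $\fb(\eta)/2-(g,\eta)$ over the cone $\cD$, where $g=\mu m+\sum_t\lambda_tl_t$. Since $\hat\eta\in\cP^p$ for some $p>2$, the process $\nu=B\hat\eta-g$ is in $\cH$. The right derivative in a bounded direction $\zeta\geq0$ gives $(\nu,\zeta)\geq0$, so $\nu\geq0$. The derivatives in the directions $\pm\hat\eta$ give $(\nu,\hat\eta)=0$, so $\nu_i(k)\hat\eta_i(k)=0$ a.s.

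\end{document}
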